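# When Is the Particle Filter Error Normal? Cramér-Type Theorems for Stationary Signals

Claude

*Autonomous unpublished manuscript*

Abstract—**The error of a particle filter is the sum of a Monte Carlo part and the error of the conditional mean. Liu and Spall left the second part open, and presumed that the long-run error is generally non-normal when the noise is non-normal, as it is for the Kalman filter. We prove theorems of this kind for stationary signals of finite variance, at every signal-to-noise ratio. The main theorem concerns an arbitrary Markov signal that has no memoryless direction and is fully observed in additive normal noise. The limiting error in the last two states is normal if and only if the signal is a Gaussian autoregression. For stable linear systems, under stated tail or structural conditions, we also treat partial observation, non-normal sensor noise, and the error in the last state alone. The conclusions hold for the particle filter when the number of particles grows fast enough with time.**

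Index Terms—**particle filter, optimal filter, error distribution, Cramér's theorem, characterization of normality**

## I. Introduction

Liu and Spall [1], building on [2] and [3], split the error of the particle filter (PF) into two parts and estimated the asymptotic covariance of the first. This paper concerns the second part, which they left for future work. It is the part that remains when the number of particles is large.

We consider the state-space model

$$x_{k+1}=f(x_k,w_k),\qquad z_k=Cx_k+v_k, \tag{1}$$

with state $x_k\in\mathbb R^n$ and measurement $z_k\in\mathbb R^d$. For the PF estimate $\hat x_T$, the decomposition is

$$\hat x_T-x_T=\big(\hat x_T-E[x_T|z_{1:T}]\big)+\big(E[x_T|z_{1:T}]-x_T\big). \tag{2}$$

Cramér's theorem [4] says that if a sum of independent random vectors is normal, then so is each summand. The Kalman filter error is a linear combination of the noises, so it is generally non-normal as $T\to\infty$ when they are non-normal [5], [6]. The introduction of [1] presumes the same for the PF. However, the conditional mean is a nonlinear function of all the data, and its error has no evident independent summands.

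Some hypothesis is needed. Let a scalar Gaussian autoregression be observed by two sensors, with noises $N+Y^2-1$ and $N+Y^2-1+Y$, where $N$ and $Y$ are independent standard normal variables. The difference of the readings reveals $Y$. The optimal error is therefore exactly normal, although the Kalman error is not.

Our main result is a converse to the Gaussian theory of the Kalman filter. Suppose that a stationary signal of finite variance is fully observed in normal noise and has no memoryless direction. Then a normal limiting error in the last two states forces the dynamics to be linear and Gaussian. No smoothness, density or mixing condition is imposed on the dynamics. Two further theorems treat linear systems.

Classical characterizations of normality usually assume that a regression is linear or that two statistics are independent [7], [8]. Work on finite-dimensional filters assumes a form for the conditional laws [9]. Our hypothesis concerns only the unconditional law of the error. The closest work we know on that law treats a single measurement. Guo, Wu, Shamai and Verdú [10] bound its moments in normal noise, and Barletta, Dytso and Shamai [11] derive its distribution and study its limits. We know of no earlier theorem that recovers a linear Gaussian model from normality of the optimal filtering error.

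The proofs compare two notions of precision. A measurement in standard normal noise raises the inverse covariance of the error by *at least* $C^\top C$. We show that it raises the precision read from the tails by *at most* $C^\top C$. For normal errors the two notions agree, and the resulting equality is very restrictive.

Section II identifies the limiting error. Section III states the theorems and proves the main one. The appendix contains the remaining proofs.

## II. Problem Statement

### A. Particle Filter

Throughout, $(x_k)_{k\in\mathbb Z}$ is a stationary Markov chain with $E|x_k|^2<\infty$. The $v_k$ are i.i.d., centered and independent of the chain. Their covariance is nonsingular, and we rescale $z_k$ to make it $I$. Degenerate normal laws count as normal.

The PF of [1], [12] propagates $m$ paths through a proposal kernel, weights them and resamples them. Weighted averages of the paths estimate $x_T$ and the pair $(x_{T-1},x_T)$. We use only one property of the algorithm. For fixed $T$, these averages converge in probability to the conditional means given $z_{1:T}$ as $m\to\infty$ [13].

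### B. Error Decomposition

Decomposition (2) applies equally to the pair. By the property just stated, there is a sequence $m_T^0$ such that the first part tends to zero in probability as $T\to\infty$ whenever $m=m_T\ge m_T^0$. All our statements about the PF refer to this regime.

### C. Limit Distribution

Let $\mathcal Z_k=\sigma(z_j:j\le k)$ and $\bar x_k=E[x_k|\mathcal Z_k]$. Define the one-state and two-state errors

$$\varepsilon_k=x_k-\bar x_k,\qquad \eta_k=(x_{k-1},x_k)-E[(x_{k-1},x_k)|\mathcal Z_k], \tag{3}$$

and put $\Sigma=\operatorname{Cov}\varepsilon_k$.

By stationarity, the second part of (2) has the law of $E[x_0|z_{1-T:0}]-x_0$. This converges to $-\varepsilon_0$ by martingale convergence. Hence the PF error in $x_T$ converges in distribution to $-\varepsilon_0$. Likewise, the PF error in $(x_{T-1},x_T)$ converges to $-\eta_0$. Asymptotic normality in time thus means normality of $\varepsilon_0$ or $\eta_0$.

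## III. Normality of the Limit

We say that the signal has *no memoryless direction* if the following holds.

**(N)** There is no $\lambda\ne0$ for which $\lambda^\top x_{k+1}$ and $x_k$ are conditionally independent given $x_{k-1}$.

For $x_{k+1}=f(x_k)+w_k$ with a positive noise density, (N) says only that no $\lambda^\top f$ with $\lambda\neq0$ is constant almost everywhere.

**Theorem 1.** *Let $v_k$ be normal, let $C$ have full column rank, and assume (N). Then $\eta_0$ is normal if and only if $(x_k)$ is a Gaussian autoregression, that is,*

$$x_{k+1}=Ax_k+a+w_k$$

*with $A$ stable and $w_k$ i.i.d. normal.*

The next two theorems concern the linear model

$$x_{k+1}=Ax_k+Bw_k,\qquad z_k=Cx_k+v_k. \tag{4}$$

Here $A$ has spectral radius below one, and the $w_k$ are i.i.d., centered and of finite variance. To remove redundant coordinates, we assume that $B$ has full column rank, $C$ has full row rank, and $\operatorname{Cov}x_k\succ0$.

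Call a centered random vector with covariance $R\succ0$ *wide* if it has a bounded density $p$ and, for each $s\in(0,1)$, there is $\kappa_s>0$ with

$$p(u)\ge\kappa_s\exp\{-u^\top R^{-1}u/(2s)\}\quad\text{for all }u. \tag{5}$$

Normal, Laplace, logistic and finite-variance Student laws are wide, as are finite scale mixtures of a centered normal law. Stacking independent wide vectors gives a wide vector.

**Theorem 2.** *In model (4), assume one of the following.*

*(a) Both $w_k$ and $v_k$ are wide.*

*(b) The noise $v_k$ is normal, and $w_k$ is scalar with an arbitrary law. The transfer function $h(\zeta)=C(I-\zeta A)^{-1}B$ has no zero with $0<|\zeta|<1$. The function $|h(e^{i\omega})|^{-2}$ is not of the form $a_0+a_1\cos l\omega$ for an integer $l\ge1$.*

*Then $\varepsilon_0$ is normal if and only if both noises are normal.*

The spectra excluded in (b) are those of white noise and of autoregressions with a single lag.

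**Theorem 3.** *In model (4), let $A$ be invertible and assume one of the following.*

*(a) The noise $v_k$ is wide and $(A,C)$ is observable. The law of $w_k$ is arbitrary.*

*(b) The noise $w_k$ is wide and $B,C$ are invertible. The law of $v_k$ is arbitrary.*

*Then $\eta_0$ is normal if and only if both noises are normal.*

In all three theorems the "if" part holds because states and measurements are then jointly Gaussian. We prove the "only if" parts.

### A. A Single Measurement Update

Let $\mathcal G$ be a $\sigma$-field, and let $U$ be a square-integrable random vector with $E[U|\mathcal G]=0$. Let $u$ be wide, with covariance $R$, and independent of $(U,\mathcal G)$. For a matrix $H$, put

$$y=HU+u,\quad \hat U=E[U|\mathcal G,y],\quad W=U-\hat U,$$

and write $S=\operatorname{Cov}U$ and $V=\operatorname{Cov}W$.

Since $u$ has a positive density, the conditional laws of $U$ given $\mathcal G$ and given $(\mathcal G,y)$ have the same null sets. Therefore

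$$\ker V=\ker S. \tag{6}$$

The first lemma limits how much an update can shorten the tails.

**Lemma 1.** *For each $s\in(0,1)$ there is $c_s<\infty$, depending only on $s$ and the law of $u$, such that for every symmetric $M\succeq H^\top R^{-1}H/s$,*

$$E\exp\{\tfrac12U^\top(M-H^\top R^{-1}H/s)U\}\le c_s\,E\exp\{\tfrac12W^\top MW\}.$$

The second lemma turns unconditional normality into conditional identities.

**Lemma 2.** *Suppose that $W$ is normal. Then $U$ has all exponential moments. Let $c$ be a vector such that*

$$E\exp\{(c^\top U)^2/(2t)\}=\infty\quad\text{for }0<t<c^\top Sc, \tag{7}$$

*as is the case when $c^\top U$ is normal. Then*

$$E[\,c^\top U-c^\top SH^\top R^{-1}u\mid\mathcal G,y\,]=0. \tag{8}$$

*If $S\succ0$, then $\tilde S=(V^{-1}-H^\top R^{-1}H)^{-1}$ exists, is positive definite, and satisfies $\tilde Sc=Sc$. If $u$ is normal, then almost surely, for all $\lambda$,*

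$$E[c^\top U\,e^{\lambda^\top HU}|\mathcal G]=c^\top SH^\top\lambda\;E[e^{\lambda^\top HU}|\mathcal G]. \tag{9}$$

Both lemmas are proved in the appendix.

### B. Proof of Theorem 1

Assume that $\eta_0$ is normal. Then every $\eta_k$ and every $\varepsilon_k$ is normal. Let $\pi_k$ be the law of $x_k$ given $\mathcal Z_{k-1}$. We will show that these laws lie in one exponential family, and that the newest measurement acts on them by translation.

*Step 1: a conditional identity.* Apply Lemma 2 with

$$\mathcal G=\mathcal Z_k,\quad U=(x_k,x_{k+1})-E[(x_k,x_{k+1})|\mathcal Z_k],\quad H=(0\;\;C),\quad u=v_{k+1}. \tag{10}$$

Here $W=\eta_{k+1}$, and the first block of $U$ is $\varepsilon_k$. So (7) holds for every $c$ supported on that block. Put $\Gamma=E[\varepsilon_kx_{k+1}^\top]$. Since $C^\top$ is onto, (9) gives, almost surely and for all $\lambda\in\mathbb R^n$,

$$E[\varepsilon_ke^{\lambda^\top x_{k+1}}|\mathcal Z_k]=\Gamma\lambda\;E[e^{\lambda^\top x_{k+1}}|\mathcal Z_k]. \tag{11}$$

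Lemma 2 also shows that each $\pi_k$ almost surely has all exponential moments.

*Step 2: varying the last measurement.* Define

$$\mu(dx)=e^{-|Cx|^2/2}\pi_k(dx),\qquad \Psi(x,\lambda)=E[e^{\lambda^\top x_{k+1}}|x_k=x],$$

$$L(\theta,\lambda)=\log\int e^{\theta^\top x}\Psi(x,\lambda)\,\mu(dx).$$

By Bayes' formula, the law of $x_k$ given $\mathcal Z_k$ is proportional to $e^{\theta^\top x}\mu(dx)$ with $\theta=C^\top z_k$. Given $\mathcal Z_{k-1}$, this $\theta$ has a positive density on $\mathbb R^n$.

Hence, for almost every past, $L$ is finite for almost all $\theta$ and all $\lambda$. By convexity it is finite everywhere, and so it is smooth. Equation (11) reads

$$\nabla_\theta L(\theta,\lambda)-\nabla_\theta L(\theta,0)=\Gamma\lambda.$$

This holds for almost all $\theta$, and hence for all $\theta$. Integrating gives

$$L(\theta,\lambda)-L(\theta,0)=\theta^\top\Gamma\lambda+\ell(\lambda), \tag{12}$$

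where $\ell$ is smooth and $\mathcal Z_{k-1}$-measurable. By uniqueness of Laplace transforms,

$$\Psi(x,\lambda)\,\mu(dx)=e^{\ell(\lambda)}\mu(dx-\Gamma\lambda)\quad\text{for every }\lambda. \tag{13}$$

*Step 3: $\Gamma$ is invertible.* Suppose that $\Gamma\lambda=0$. By (13), $\Psi(x_k,t\lambda)=e^{\ell(t\lambda)}$ almost surely for all rational $t$. The right side is $\mathcal Z_{k-1}$-measurable. Conditioning on $(\mathcal Z_{k-1},x_{k-1})$ and using the Markov property therefore shows that $\Psi(x_k,t\lambda)$ is almost surely a function of $x_{k-1}$.

So the law of $\lambda^\top x_{k+1}$ given $(x_{k-1},x_k)$ depends only on $x_{k-1}$. Condition (N) forces $\lambda=0$.

*Step 4: one exponential family.* By (13) and Step 3, $\mu$ is equivalent to each of its translates. It is therefore equivalent to Lebesgue measure. Its density $g$ satisfies, for each $\lambda$ and almost every $x$,

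$$\Psi(x,\lambda)=e^{\ell(\lambda)}\,g(x-\Gamma\lambda)/g(x). \tag{14}$$

The left side does not depend on the past. Take two pasts for which (14) holds, and let $r$ be the ratio of their densities. For every shift $t\in\mathbb R^n$,

$$r(x-t)=\chi(t)r(x)\quad\text{for almost every }x,$$

with $\chi$ positive and continuous. Composing shifts shows that $\chi$ is multiplicative, so $\chi(t)=e^{-\vartheta^\top t}$ for some $\vartheta$. Then $r(x)e^{-\vartheta^\top x}$ is translation invariant, and hence constant almost everywhere.

Thus there is a nonrandom law $\nu$, with a density and all exponential moments, such that almost surely

$$\pi_k(dx)\propto e^{\vartheta_k^\top x}\nu(dx)$$

for some random $\vartheta_k$. By stationarity, the same $\nu$ serves for every $k$.

*Step 5: $\nu$ is normal.* By (12), the cumulant generating function of $\pi_{k+1}$ is $\ell(\lambda)+z_k^\top C\Gamma\lambda$. Fix a typical past up to time $k-1$, and let $z_k$ vary outside a null set. The mean of $\pi_{k+1}$ runs through a dense subset of $\mathbb R^n$, while its covariance stays equal to $\nabla^2\ell(0)$.

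Let $\psi$ be the cumulant generating function of $\nu$. The tilt of $\nu$ by $\vartheta$ has mean $\nabla\psi(\vartheta)$ and covariance $\nabla^2\psi(\vartheta)$. The map $\nabla\psi$ is a homeomorphism of $\mathbb R^n$ onto an open set. Therefore $\nabla^2\psi$ is constant on a dense set, and hence everywhere. So $\nu$ is normal. (This step is a special case of the classical theory of exponential location families; see Ferguson [14].)

*Step 6: the dynamics.* Now $\log g$ and $\ell$ are quadratic polynomials. By (14), for almost every $x$,

$$\log\Psi(x,\lambda)=\lambda^\top(Ax+a)+\tfrac12\lambda^\top Q\lambda.$$

Here $A=-\Gamma^\top\nabla^2\log g$ is invertible. Since $x_k$ has a density, it follows that $x_{k+1}=Ax_k+a+w_k$ with $w_k$ i.i.d. $N(0,Q)$.

If $Q$ were singular, some $\lambda\ne0$ would satisfy $\lambda^\top AQ=0$. Then $\lambda^\top x_{k+1}$ would be a function of $(x_{k-1},w_k)$, contrary to (N). So $Q\succ0$. The equation

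$$\operatorname{Cov}x_k=A(\operatorname{Cov}x_k)A^\top+Q$$

now shows that $A$ is stable. ∎

### C. Discussion

Liu and Spall also ask whether the two parts of (2) are independent. Under the hypotheses of any of our theorems, a normal limit forces a Gaussian model. The second part is then independent of the data and of the PF's random numbers. So it is independent of the first part for every $m$ and $T$. We do not prove a converse.

Two other questions remain open here. The first is the limit $T\to\infty$ with $m$ fixed. The second is whether normality of $\varepsilon_0$ alone suffices outside the cases of Theorem 2, for example in a scalar first-order system with light-tailed process noise.

## IV. Appendix

### A. Proof of Lemma 1

Replacing $y$ by $R^{-1/2}y$, we may take $R=I$. Let $d$ be the dimension of $y$, and write $|x|_M^2=x^\top Mx$.

Condition on $\mathcal G$ throughout. Write $\hat U=\phi(y)$, and let $y'$ be an independent copy of $y$. The density of $y'$ is at most $\|p\|_\infty$. Together with (5), this gives

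$$
\begin{aligned}
E\,e^{|W|_M^2/2}&=E\int p(t-HU)\,e^{|U-\phi(t)|_M^2/2}\,dt\\
&\ge\frac{\kappa_s}{\|p\|_\infty}\,E\exp\Big\{\tfrac12|U-\phi(y')|_M^2-\frac{|y'-HU|^2}{2s}\Big\}.
\end{aligned}
$$

Apply Jensen's inequality in $y'$ with $U$ fixed. Both $y'$ and $\phi(y')$ are centered, so the averaged exponent is

$$\tfrac12|U|_M^2-\frac{|HU|^2}{2s}+\tfrac12E|\hat U|_M^2-\frac{E|y|^2}{2s}. \tag{15}$$

Since $HW=E[u|y]-u$, we have $E|HW|^2\le d$. Using $M\succeq H^\top H/s$,

$$E|y|^2=d+E|HW|^2+E|H\hat U|^2\le2d+s\,E|\hat U|_M^2.$$

The last two terms of (15) therefore sum to at least $-d/s$. This proves the conditional inequality with $c_s=e^{d/s}\|p\|_\infty/\kappa_s$. The constant does not depend on the conditioning, so we may average over $\mathcal G$. ∎

### B. Proof of Lemma 2

Take $R=I$. By (6), we may restrict $U$ to the range of $S$ and assume $S,V\succ0$.

*The covariance bound.* The best linear estimate of $U$ from $y$ is $V_LH^\top y$, with error covariance $V_L=(S^{-1}+H^\top H)^{-1}$. Put $\delta=\hat U-V_LH^\top y$. Since $W$ and $\delta$ are uncorrelated,

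$$V_L-V=E[\delta\delta^\top]\succeq0. \tag{16}$$

Hence $V^{-1}-H^\top H\succeq S^{-1}$. So $\tilde S$ exists and $0\prec\tilde S\preceq S$.

*The tail bound.* For $s$ close to one, $M=sV^{-1}$ satisfies the hypothesis of Lemma 1. Since $W$ is normal and $s<1$, the right side of that lemma is finite. Thus

$$E\exp\{\tfrac12U^\top D_sU\}<\infty,\qquad D_s=sV^{-1}-H^\top H/s,$$

and $D_s\to\tilde S^{-1}$ as $s\uparrow1$. In particular, $U$ has all exponential moments.

By the Cauchy–Schwarz inequality, $(c^\top U)^2\le(c^\top D_s^{-1}c)(U^\top D_sU)$. So the expectation in (7) is finite for every $t>c^\top\tilde Sc$. Condition (7) forces $c^\top\tilde Sc\ge c^\top Sc$. Since $\tilde S\preceq S$, we obtain $\tilde Sc=Sc$.

*The case of equality.* Put $a=c+H^\top HSc$. Then $V_La=Sc$ and $Va=\tilde Sc=Sc$. By (16), $a^\top\delta=0$ almost surely. This says that

$$c^\top\hat U=c^\top SH^\top(y-H\hat U),$$

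which is (8).

If $u$ is normal, multiply (8) by $e^{\lambda^\top y}$ and condition on $\mathcal G$. Since $E[ue^{\lambda^\top u}]=\lambda\,Ee^{\lambda^\top u}$, we get (9) for each $\lambda$. Continuity in $\lambda$ gives a common null set. ∎

### C. Proof of Theorem 2

Assume that $\varepsilon_0$ is normal. We use the setting of Section III-A with

$$\mathcal G=\mathcal Z_k,\quad U=A\varepsilon_k+Bw_k,\quad H=C,\quad u=v_{k+1}.$$

Then $W=\varepsilon_{k+1}$ and $V=\Sigma$. Also $S=A\Sigma A^\top+Q$, where $Q=\operatorname{Cov}(Bw_k)$.

By (6), $\ker S$ is invariant under $A^\top$ and contained in $\ker Q$. It therefore lies in the kernel of $\operatorname{Cov}x_k=\sum_{j\ge0}A^jQ(A^j)^\top$. So $S,\Sigma\succ0$.

**Case (a).** The vector $(\varepsilon_k,w_k)$ is wide, so (7) holds for every $c$. Lemma 2 gives $\tilde S=S$, and (16) gives $\delta=0$. Hence

$$\varepsilon_{k+1}=(I-KC)(A\varepsilon_k+Bw_k)-Kv_{k+1},\qquad K=SC^\top(I+CSC^\top)^{-1}. \tag{17}$$

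The matrix $I-KC$ is invertible, and $K$ and $B$ are injective. By Cramér's theorem, both noises are normal.

**Case (b).** Write $b$ for the column $B$. If $Cb=0$, then $w_k$ is independent of $(x_k,\mathcal Z_{k+1})$. So $bw_k$ is an independent summand of $\varepsilon_{k+1}$, and Cramér's theorem applies. From now on $Cb\ne0$.

*Step 1: the state lies in the closed linear span of the noiseless outputs.* We have $Cx_{k+1}=h(\mathsf L)w_k$, where $\mathsf L$ is the lag operator. Write the entries of $h$ over the common denominator $\det(I-\zeta A)$, and let $N$ be the greatest common divisor of the numerators. By Bézout's identity, $N(\mathsf L)w_k$ is a finite linear combination of coordinates of $Cx_i$, $i\le k+1$.

The polynomial $N$ has no zero in the open unit disc. For such a polynomial, $w_k$ lies in the $L^2$-closed span of $N(\mathsf L)w_j$, $j\le k$ [15, Prop. 4.4.1]. Hence every coordinate of $x_{k+1}$ lies in the closed span of the coordinates of $Cx_i$, $i\le k+1$.

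*Step 2: identities for conditional covariances.* Let $c\perp b$. Then $c^\top U=c^\top A\varepsilon_k$ is normal, so Lemma 2 applies. Put

$$F=(I+\tilde SC^\top C)^{-1},\qquad P_k=\operatorname{Cov}(x_k|\mathcal Z_k).$$

Equation (8) and the derivative of (9) at $\lambda=0$ give

$$c^\top F^{-1}\bar x_{k+1}=c^\top A\bar x_k+c^\top SC^\top z_{k+1}, \tag{18}$$

$$c^\top AP_kA^\top C^\top=c^\top SC^\top. \tag{19}$$

Fix $i\le k+1$. Given $\mathcal Z_{i-1}$, the vector $z_{i:k+1}$ has a positive density, and Bayes' formula makes both sides of (18) smooth functions of it. So (18) holds identically and may be differentiated. Bayes' formula also gives the Hatsell–Nolte identity [16],

$$\partial\bar x_j/\partial z_i=\operatorname{Cov}(x_j,Cx_i|\mathcal Z_j),\qquad j\ge i.$$

Differentiating (18), and using (19) when $i=k+1$, we obtain

$$c^\top F^{-1}\operatorname{Cov}(x_{k+1},\xi|\mathcal Z_{k+1})=c^\top\operatorname{Cov}(x_{k+1},\xi|\mathcal Z_k)$$

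for $\xi=Cx_i$. Both sides are linear in $\xi$ and continuous from $L^2$ to $L^1$. By Step 1 we may take $\xi=x_{k+1}$, which gives

$$c^\top F^{-1}P_{k+1}=c^\top AP_kA^\top. \tag{20}$$

*Step 3: a recursion for the fluctuations.* Put $\Delta_k=A(P_k-\Sigma)A^\top$. Subtracting expectations in (19) and (20) gives

$$c^\top\Delta_kC^\top=0,\qquad c^\top F^{-1}(P_{k+1}-\Sigma)=c^\top\Delta_k. \tag{21}$$

Since $F^{-\top}=I+C^\top C\tilde S$, the symmetric matrix

$$F^{-1}(P_{k+1}-\Sigma)F^{-\top}-\Delta_k$$

annihilates every $c\perp b$. It therefore equals $\tau_{k+1}bb^\top$ for a $\mathcal Z_{k+1}$-measurable scalar $\tau_{k+1}$. With $G=AF$,

$$\Delta_{k+1}=G(\Delta_k+\tau_{k+1}bb^\top)G^\top. \tag{22}$$

*Step 4: there is $j\ge1$ such that $CG^jb\ne0$ and $G^jb$ is not a multiple of $b$.* Suppose not. If $l\ge1$ is the first index with $CG^lb\neq0$, then $G^lb=\rho b$ for some $\rho$. Consequently

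$$C(I-\zeta G)^{-1}b=\frac{Cb}{1-\rho\zeta^l}. \tag{23}$$

If there is no such index, (23) holds with $\rho=0$.

The symmetric matrix $S-\tilde S$ annihilates every $c\perp b$. So $\tilde S=A\Sigma A^\top+\tilde q\,bb^\top$ for a real number $\tilde q$. Put

$$\Omega=I+C\tilde SC^\top,\quad \tilde K=\tilde SC^\top\Omega^{-1},\quad \Theta(\zeta)=I+\zeta C(I-\zeta A)^{-1}A\tilde K.$$

By the definition of $\tilde S$, we have $\Sigma=\tilde S-\tilde K\Omega\tilde K^\top$. Thus $\tilde S$ solves the Riccati equation

$$\tilde S-A\tilde SA^\top=\tilde q\,bb^\top-A\tilde K\Omega\tilde K^\top A^\top.$$

Multiply on the left by $C(I-\zeta A)^{-1}$ and on the right by its adjoint. For $|\zeta|=1$ this gives the standard spectral factorization [17],

$$I+\tilde q\,hh^*=\Theta\Omega\Theta^*.$$

Since $G=A-A\tilde KC$, we also have $h=\Theta\,C(I-\zeta G)^{-1}b$. Combining these with (23), at all but finitely many points of the unit circle,

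$$\frac{|h|^2}{1+\tilde q|h|^2}=h^*(I+\tilde q\,hh^*)^{-1}h=\frac{b^\top C^\top\Omega^{-1}Cb}{|1-\rho\zeta^l|^2}.$$

So $|h(e^{i\omega})|^{-2}=a_0+a_1\cos l\omega$, which was excluded.

*Step 5: conclusion.* Take the smallest $j$ from Step 4, and choose $c\perp b$ with $c^\top G^jb\ne0$. Iterate (22) $j$ times and use $c^\top\Delta_{k+j}C^\top=0$. By minimality of $j$, the terms containing $\tau_{k+2},\dots,\tau_{k+j}$ vanish. What remains is

$$\tau_{k+1}\,(c^\top G^jb)(CG^jb)^\top=-c^\top G^j\Delta_k(G^j)^\top C^\top.$$

Hence $\tau_{k+1}$, and therefore $P_{k+1}$, is $\mathcal Z_k$-measurable.

Now $CP_{k+1}C^\top$ is the Hessian, at $z=z_{k+1}$, of

$$z\mapsto\log E\big[\exp\{z^\top Cx_{k+1}-|Cx_{k+1}|^2/2\}\,\big|\,\mathcal Z_k\big].$$

This Hessian does not depend on $z$, so the function is quadratic. The law of $Cx_{k+1}$ given $\mathcal Z_k$ is therefore normal. That law has the law of $Cb\,w_k$ as a convolution factor. By Cramér's theorem, $w_k$ is normal. ∎

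### D. Proof of Theorem 3

Assume that $\eta_0$ is normal. In case (b), change coordinates so that $B=C=I$. Write the innovation as

$$y_{k+1}=z_{k+1}-CA\bar x_k=CA\varepsilon_k+u'+u,$$

where $u$ is the wide noise and $R$ is its covariance. We use Section III-A with $\mathcal G=\mathcal Z_k$ as follows.

- In case (a), $u=v_{k+1}$ and $u'=CBw_k$, with $U$ and $H$ as in (10). Here $\Sigma\succ0$ by the argument at the start of Appendix C.
- In case (b), $u=w_k$ and $u'=v_{k+1}$, with $U=(\varepsilon_k,v_{k+1})$ and $H=(A\;\;I)$. Then $W$ is $\eta_{k+1}$ with the sign of its second block reversed. Here $\Sigma\succ0$ by (6), because $\operatorname{Cov}v_{k+1}\succ0$.

In both cases $W$ is normal and the first block of $U$ is $\varepsilon_k$. So (8) gives

$$E[\varepsilon_k-\Sigma A^\top C^\top R^{-1}u\mid\mathcal Z_k,y_{k+1}]=0.$$

Multiply by $e^{i\lambda^\top y_{k+1}}$ and take expectations. The vectors $\varepsilon_k,u,u'$ are independent, $\varepsilon_k$ is normal, and $\Sigma A^\top C^\top$ is injective. It follows that the characteristic function $\varphi$ of $u$ satisfies

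$$\nabla\varphi(\lambda)=-R\lambda\,\varphi(\lambda)$$

near zero. Hence $u$ is normal.

We may now use (9). Cancelling the factor $Ee^{\lambda^\top u'}$ gives

$$E[\varepsilon_ke^{\lambda^\top CA\varepsilon_k}|\mathcal Z_k]=\Sigma A^\top C^\top\lambda\;E[e^{\lambda^\top CA\varepsilon_k}|\mathcal Z_k]. \tag{24}$$

Multiplying by $CA$ and integrating in $\lambda$ shows that $CA\varepsilon_k$ is normal and independent of $\mathcal Z_k$. In particular, both sides of (24) are nonrandom.

**Case (a).** By (24), both $E[e^{\lambda^\top y_{k+1}}|\mathcal Z_k]$ and $E[(A\varepsilon_k+Bw_k)e^{\lambda^\top y_{k+1}}|\mathcal Z_k]$ are finite and nonrandom. By uniqueness of Laplace transforms,

$$\bar x_{k+1}=A\bar x_k+\phi(y_{k+1}) \tag{25}$$

for a nonrandom function $\phi$. It is continuous because $v_{k+1}$ is normal. We show that $\phi$ is affine.

Fix $j\ge1$ and a typical past up to time $0$. Regard $\bar x_j$ as a function of $z_{1:j}$. For each $\lambda$, the function

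$$\Lambda_\lambda(z_{1:j})=\log E\Big[\exp\Big\{\lambda^\top Cx_{j+1}+\sum_{i=1}^j\big(z_i^\top Cx_i-\tfrac12|Cx_i|^2\big)\Big\}\,\Big|\,\mathcal Z_0\Big]$$

is convex, since it is a log-Laplace transform in the free variables $z_{1:j}$.

The vector $Cx_{j+1}-CA\bar x_j$ is independent of $\mathcal Z_j$ and has all exponential moments. Bayes' formula therefore gives

$$\Lambda_\lambda=\Lambda_0+\lambda^\top CA\bar x_j+\text{const}(\lambda).$$

This holds for almost all $z_{1:j}$, and then everywhere by convexity and continuity. Replace $\lambda$ by $\pm t\lambda$, divide by $t$, and let $t\to\infty$. We find that $\lambda^\top CA\bar x_j$ is both convex and concave. So $CA\bar x_j$ is affine in $z_{1:j}$.

As this holds for every $j$, the triangular map from $z_{1:j}$ to $y_{1:j}$ is affine and invertible. By (25),

$$CA\bar x_j=CA^{j+1}\bar x_0+\sum_{i=1}^jCA^{j+1-i}\phi(y_i).$$

Varying $y_1$ alone shows that $CA^j\phi$ is affine for every $j\ge1$. Since $(A,C)$ is observable and $A$ is invertible, $\phi$ is affine.

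The update is therefore the best linear one, and (17) holds. By Cramér's theorem, $w_k$ is normal.

**Case (b).** Here $CA$ is invertible, so every $\varepsilon_k$ is normal and independent of $\mathcal Z_k$. Thus $y_{k+1}=v_{k+1}+N$, where $N=A\varepsilon_k+w_k$ is nondegenerate normal and independent of $(\mathcal Z_k,v_{k+1})$.

Also, the law of $v_{k+1}=z_{k+1}-\bar x_{k+1}-\varepsilon_{k+1}$ given $\mathcal Z_{k+1}$ is normal. By Bayes' formula, the law of $v_{k+1}$ is proportional to this conditional law divided by a normal likelihood. Its density is the exponential of a quadratic polynomial, so $v_{k+1}$ is normal. ∎
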